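\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,booktabs,hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\bxp}{\boxplus}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\wt}{\widetilde}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Spectral accuracy in free probability]{Spectrally accurate representation of free convolutions and of polynomials in free variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Define the size of a probability measure at accuracy $\eps$ as the number of coefficients that a piecewise polynomial needs to approximate its distribution function to within $\eps$ in $L^1$. We prove that if $k$ arbitrary measures on $[-1,1]$ have total size $n$ at accuracy $(\eps/k)^C$, then their free additive convolution has size $O(n^2\log^8(k/\eps))$ at accuracy $\eps$. The constants are absolute, the supports may be disconnected, and the inverse Cauchy transforms may be multi-valued. The exponent $2$ is optimal, whereas classical convolution can require a size exponential in $k$. The proof is an algorithm that uses polynomially many exact arithmetic and root-finding operations. We also prove a polynomial bound on the size for every fixed self-adjoint matrix polynomial in free variables. It follows that the measures with finite moments of all orders and a spectrally convergent representation are closed under all such polynomials, and under free addition, multiplication (on the half-line) and compression. An example shows that the bound cannot be polynomial in the size of the matrix polynomial as well.
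\end{abstract}

\maketitle

\section{Introduction}

We show that the operations of free probability preserve spectral accuracy. Suppose that the input measures have finite moments and can be represented with an $L^1$ error in the distribution function that decays faster than every power of the number of coefficients. Then the same is true of the output. For free addition, the cost is nearly quadratic in the total size of the inputs, however many summands there are.

Two approaches to representing a free convolution globally are in use. The symbolic method of Rao and Edelman \cite{RE} applies to measures with algebraic Cauchy transforms; see \cite{SS,An} for algebraicity of polynomials in free variables, and \cite{AHHM} for a recent numerical use. Its degrees multiply at each step. For $k$ measures with $m$ atoms each, the algebraic curve involved has $m^k$ sheets (compare \cite[\S10.2]{W}).

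The numerical method of Olver and Nadakuditi \cite{ON} adds inverse Cauchy transforms on a point cloud, removes spurious points by a sign test, and fits a Chebyshev or Fourier series. It needs univalent Cauchy transforms and an output whose form is known in advance. Measures on several intervals, whose inverse Cauchy transforms are multi-valued, were left there as an open direction. The contour method of Cortinovis and Ying \cite{CY} also needs univalence. Chen and Olver \cite{CO} bound and compute the multiple inverses of a single Cauchy transform, and convolve some measures of disconnected support that remain univalent. Subordination iterations \cite{BB,BMS} have no such restrictions, but they return one value of the Cauchy transform at a time and do not say how many values determine the measure. We know of no earlier bound on the size of a global representation for general inputs.

Our results cover, for example, any finite collection of Gaussians, counting measures and Jacobi measures with smooth weights and arbitrary exponents, combined by any self-adjoint polynomial. The bounds are uniform over bounded coefficients of the polynomial. They therefore persist when intervals of the support merge, cusps form or edge exponents change. Table~\ref{tab} summarizes them.

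\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.9cm}p{3.9cm}p{3.7cm}}
\toprule
Operation & Size of the output & Lower bound\\
\midrule
Free sum of $k$ measures & $O(n^2\log^8(k/\eps))$\newline (Theorem~\ref{thm:add}) & order $n^2$\newline (Proposition~\ref{prop:sharp})\\[1ex]
Fixed self-adjoint matrix polynomial in free variables & $O\big((n\log(1/\eps))^{C}\big)$\newline (Theorem~\ref{thm:poly}) & exponential in the matrix size\newline (Proposition~\ref{prop:curse})\\[1ex]
Classical sum of $k$ measures & --- & order $2^k$\newline (Section~\ref{sec:addex})\\
\bottomrule
\end{tabular}
\medskip
\caption{Size at accuracy $\eps$ for inputs on $[-1,1]$. Here $n$ is the total size of the inputs at accuracy $(\eps/k)^C$. In the second row $C$ depends on the degree, the matrix size and the number of variables. The lower bounds refer to particular inputs and accuracies.}
\label{tab}
\end{table}

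For a probability measure $\mu$ and $z$ in the upper half-plane $\C^+$, write
$$G_\mu(z)=\int\frac{\ud\mu(x)}{z-x},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad h_\mu(z)=F_\mu(z)-z .$$
Additivity of the $R$-transform \cite{V} says that, near infinity, the inverse of $F_{\mu_1\bxp\cdots\bxp\mu_k}$ is
\begin{equation}\label{eq:inv}
z(w)=w-\sum_{j=1}^k\big(w-F_{\mu_j}^{-1}(w)\big).
\end{equation}
To use this formula globally, we must do two things:
\begin{enumerate}
\item decide which of the exponentially many choices of branches in \eqref{eq:inv} contribute to the answer;
\item recover the measure from those branches without knowing its support or its singularities.
\end{enumerate}

\subsection{Resolvable measures and the idea of the method}

\begin{Def}
Consider functions $\Phi$ that equal $0$ on $(-\infty,a_0)$, equal $1$ on $(a_m,\infty)$, and are polynomials of degree $d_i$ on $(a_{i-1},a_i)$, for some $a_0<\dots<a_m$ with $m\ge1$. Such a function has $\sum(d_i+1)$ coefficients. The \emph{size} $\cN(\mu,\eps)$ is the least number of coefficients of a $\Phi$ with
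$$\int_\R\big|\Phi(x)-\mu((-\infty,x])\big|\ud x\le\eps .$$
\end{Def}

When $\Phi$ is a distribution function, this error is the Wasserstein distance $W_1$. Step functions give $\cN(\mu,\eps)\le3/\eps$ for every $\mu$ on $[-1,1]$ and $\eps\le1$.

\begin{Def}
A measure with finite moments of all orders is \emph{resolvable} if $\cN(\mu,\eps)=O(\eps^{-a})$ for every $a>0$. It is \emph{strongly resolvable} if $\cN(\mu,\eps)=O(\log^a(1/\eps))$ for some $a$.
\end{Def}

With $m$ coefficients, the error is thus smaller than any power of $1/m$ in the first case, and $O(\exp(-cm^{1/a}))$ in the second. Both classes contain the point masses and are closed under finite mixtures. The other basic examples are these.
\begin{itemize}
\item A Jacobi measure $\psi(x)(x-a)^\alpha(b-x)^\beta\ud x$, $\alpha,\beta>-1$, is resolvable if $\psi\in C^\infty[a,b]$, and strongly resolvable if $\psi$ is analytic on $[a,b]$. Approximate $\psi$ by one polynomial. Approximate the weight by polynomials of degree $O(\log(1/\eps))$ on $O(\log(1/\eps))$ intervals that shrink geometrically towards $a$ and $b$.
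\item A measure with a density in the Schwartz space is resolvable. Use Taylor polynomials of a fixed high degree on subintervals of $[-\eps^{-a},\eps^{-a}]$ of length $\eps^a$.
\item The Gaussian is strongly resolvable. Use $O(\log(1/\eps))$ unit intervals and degree $O(\log(1/\eps))$.
\end{itemize}

As in \cite{ON}, we work in the plane of the \emph{values} $w$ of the transform. The advantage is that the branch points of \eqref{eq:inv} are those of the individual summands, so their numbers add. Away from small neighbourhoods of these points, we cover the plane by a few discs on which every branch is a polynomial of low degree, up to a negligible error. The sign test $\Im z(w)>0$ then shows that, on each disc, the number of relevant choices of branches is at most one more than the \emph{sum} of the numbers of branches. Both counts are linear in $n$ up to logarithms, which gives $n^2$.

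Several ingredients are borrowed. The Earle--Hamilton theorem entered this subject in \cite{HRS,BMS}. Rational approximation with geometrically clustered poles is classical; see \cite{GT}. The subdivision of algebraic functions into logarithmically many analytic pieces goes back to Yomdin \cite{Y}, and the control of such pieces through omitted values is used by Binyamini and Novikov \cite{BN}.

Section~\ref{sec:reg} gives the analytic facts that we need. Section~\ref{sec:inv} deals with the first task above and Section~\ref{sec:rec} with the second. Section~\ref{sec:add} treats free addition, and Section~\ref{sec:poly} treats polynomials, multiplication and compression. Two tools for the lower bounds are in the appendix. The constants $c,C>0$ may change from line to line, and are absolute unless we say otherwise. We write $D(c,r)$ for the open disc with centre $c$ and radius $r$.

\section{Regularity of subordination and of inverse branches}\label{sec:reg}

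We treat the scalar and matrix-valued cases together. Let $y_1,\dots,y_k$ be self-adjoint $N\times N$ matrices over free subalgebras of a tracial von Neumann algebra. Let $E$ apply the trace $\tau$ to each entry. For $\omega\in M_N(\C)$ with $\Im\omega>0$, put
$$G_j(\omega)=E(\omega-y_j)^{-1},\qquad h_j(\omega)=G_j(\omega)^{-1}-\omega .$$
Take weights $t_j\ge1$, all equal to $1$ if $N>1$, and suppose that $\|y_j\|\le T$ and $\sum t_j\le T$. Let $G$ be the Cauchy transform whose $R$-transform is $\sum t_jR_{y_j}$. We use the standard bounds \cite[\S2]{BMS}
\begin{equation}\label{eq:h}
\Im h_j(\omega)\ge0,\qquad\|h_j(\omega)\|\le CT^2/\eta\qquad(\Im\omega\ge\eta,\ 0<\eta\le1).
\end{equation}
The subordination equations \cite{BB,BMS} are
\begin{equation}\label{eq:sub}
\omega_j=Z+\sum_{l=1}^kt_lh_l(\omega_l)-h_j(\omega_j),\qquad\Im\omega_j>0\qquad(1\le j\le k).
\end{equation}

\begin{lem}\label{lem:stab}
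Let $\Im Z\ge\eta$, with $0<\eta\le1$. Then \eqref{eq:sub} has a unique solution. It is holomorphic in $Z$ and satisfies $\Im\omega_j\ge\eta$ and $G_1(\omega_1)=G(Z)$. If $\omega_1',\dots,\omega_k'$ have positive imaginary parts and satisfy each equation with an error of norm at most $\delta\le\eta/4$, then
$$\|G_1(\omega_1')-G(Z)\|\le CT^3\eta^{-4}\delta .$$
\end{lem}

\begin{proof}
Allow a different $Z_j$, with $\Im Z_j\ge\eta/2$, in each equation. By \eqref{eq:h}, for large $B$ the right-hand side maps the domain $\{\Im\omega_j>\eta/4,\ \|\omega_j\|<B\}$ strictly inside itself, and every solution lies in this domain. By the Earle--Hamilton theorem \cite{EH}, there is a unique fixed point and the iterates converge to it. By Vitali's theorem it is holomorphic in $(Z_j)$.

Suppose that all $Z_j=Z$ and that $Z$ is near $iy$, with $y$ large. Additivity of the $R$-transform shows that $\omega_j=G_j^{-1}(G(Z))$ is a solution, where $G_j^{-1}$ is the functional inverse near zero. So $G_1(\omega_1)=G(Z)$ there, and everywhere by analytic continuation.

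Finally, $\omega'$ is the exact solution for $Z_j=Z+e_j$, where $\|e_j\|\le\delta$. The solution for $Z_j=Z+\lambda e_j$ is holomorphic in $|\lambda|<\eta/(2\delta)$ and stays within $CT^3/\eta$ of $Z$. The Schwarz lemma gives $\|\omega_1'-\omega_1\|\le CT^3\eta^{-2}\delta$, and the resolvent identity gives the claim.
\end{proof}

Existence, uniqueness and holomorphy used only that each $h_j$ is holomorphic, has nonnegative imaginary part, and is bounded on the sets $\Im\omega\ge\eta$.

The next lemma, a case of Lindel\"of's principle, says that the inverses of $F_\mu$ compete for a fixed amount of imaginary part.

\begin{lem}\label{lem:lind}
If $\omega_1,\dots,\omega_m\in\C^+$ are distinct solutions of $F_\mu(\omega)=w$, then $\sum_b\Im\omega_b\le\Im w$.
\end{lem}

\begin{proof}
By the Schwarz lemma,
$$\log\left|\frac{F_\mu(z)-\bar w}{F_\mu(z)-w}\right|\ge\sum_b\log\left|\frac{z-\bar\omega_b}{z-\omega_b}\right|\qquad(z\in\C^+).$$
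Put $z=iy$, multiply by $y/2$ and let $y\to\infty$, using $F_\mu(iy)\sim iy$.
\end{proof}

We will need to decide this competition on a whole disc by looking at one point, even when the disc crosses the real axis.

\begin{lem}\label{lem:ref}
There are absolute constants $\kappa\in(0,\frac1{16})$ and $C_0$ with the following property. Let $\Im c\ge0$, let $\omega$ be holomorphic on $D(c,r)$, and suppose that $\Im\omega(w)\le\max(\Im w,0)$ there. Put $w_0=c+i\kappa r$. If $|w-c|\le\kappa^2r$ and $\Im\omega(w)>0$, then
$$r|\omega'(c)|\le C_0(r+\Im c)\qquad\text{and}\qquad\frac{\Im\omega(w)}{\Im w}\le\frac{\Im\omega(w_0)}{\Im w_0}+\frac1{20}.$$
\end{lem}

\begin{proof}
Put $u=\Im\omega$, $M=r+\Im c$ and $\theta=u(w)/\Im w\in(0,1]$. The function $M-u$ is harmonic and nonnegative, and is at most $M$ at $w$. By Harnack's inequality and the interior derivative estimates,
$$|\nabla u|\le CM/r,\qquad|\nabla^2u|\le CM/r^2\qquad\text{on }D(c,r/2).$$
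This gives the first claim. For the second, it suffices to show that $u(w_0)\ge(\theta-C\sqrt\kappa)\Im w_0$, and then take $\kappa$ small.

If $\Im c\ge\sqrt\kappa\,r$, then both $|u(w)-u(w_0)|$ and $|\Im w-\Im w_0|$ are at most $C\sqrt\kappa\,\Im c$, and the inequality follows.

If $\Im c<\sqrt\kappa\,r$, then $M\le2r$ and the real point $\Re w$ lies in $D(c,2\sqrt\kappa\,r)$. Since $u(\Re w)\le0$, the vertical derivative of $u$ is at least $\theta$ somewhere between $\Re w$ and $w$. It is therefore at least $\theta-C\sqrt\kappa$ throughout that disc. Hence
$$u(w_0)\ge u(w+i\kappa r)-C\kappa^2r\ge\theta(\Im w+\kappa r)-C\kappa^{3/2}r\ge\theta\Im w_0-C\kappa^{3/2}r.$$
Now use $\Im w_0\ge\kappa r$.
\end{proof}

\section{Computation of multi-valued inverse Cauchy transforms}\label{sec:inv}

\subsection{A rational model of a measure}

We first replace each input by a measure for which all inverses are roots of one polynomial.

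\begin{propo}\label{prop:rat}
Let $\mu$ be a probability measure on $[-1,1]$, let $0<\delta\le c$, and put $n=\cN(\mu,\delta^{13})$. There is a probability measure $\wt\mu$ whose Cauchy transform agrees on $\C^+$ with a rational function $\wt G$ of degree at most $Cn\log^2(1/\delta)$, such that:
\begin{enumerate}
\item[(a)] $|\wt G(z)-G_\mu(z)|\le\delta/(1+|z|^2)$ for $\Im z\ge\delta$;
\item[(b)] $|\int f\ud\wt\mu-\int f\ud\mu|\le\delta$ whenever $|f|\le1$ and $|f'|\le1$ on $\R$;
\item[(c)] $1/\wt G(z)-z$ is bounded on $\C^+$.
\end{enumerate}
\end{propo}

\begin{proof}
Put $s=c_1\delta^3$, with $c_1$ a small absolute constant, and $L=\log(1/\delta)$. Then $\delta^{13}\le s^4$ and $\log n\le CL$. Let $\Phi$ attain $n$. Integration by parts gives, for $\Im z\ge0$,
\begin{equation}\label{eq:parts}
G_\mu(z+is)=\frac1{z+is-1}-\int_{-1}^1\frac{\Phi(x)\ud x}{(z+is-x)^2}+O\Big(\frac{s^2}{1+|z|^2}\Big).
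\end{equation}

Consider a piece $[a,b]\subset[-1,1]$ on which $\Phi$ is a polynomial with $m$ coefficients. Since $\int_a^b|\Phi|\le3$, this polynomial is at most $C^m/(b-a)$ in modulus within distance $2(b-a)$ of the midpoint. Move the path of integration to the two segments that join $a$ and $b$ to $\frac{a+b}2-i\frac{b-a}2$. Cut them into $O(L)$ panels, each of length $\ell\le(d+s)/4$, where $d$ is the distance of the panel from $\R$.

The disc of radius $2\ell$ about the midpoint of a panel lies in $\Im x\le s/2$. The integrand is holomorphic on it and bounded by
$$\frac{C^m}{(b-a)\,s^2\,(1+|z|^2)}.$$
So Gauss--Legendre quadrature with $O(m+L)$ nodes per panel has error at most $s^2/(n(1+|z|^2))$ on this piece.

Let $\wt G$ be the result of applying these quadratures to the first two terms in \eqref{eq:parts}. It is rational of degree $O(nL^2)$, its poles lie in the lower half-plane, and
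\begin{equation}\label{eq:model}
|\wt G(z)-G_\mu(z+is)|\le Cs^2/(1+|z|^2)\qquad(\Im z\ge0).
\end{equation}
For real $x$ we have $-\Im G_\mu(x+is)\ge s/(3(1+x^2))$, so $-\Im\wt G(x)>0$. Also $\wt G(z)=1/z+O(z^{-2})$. Hence $\wt G$ is the Cauchy transform of the probability density $-\Im\wt G(x)/\pi$. It has no zero in the closed upper half-plane, which gives (c).

For $\Im z\ge\delta$ we have $|G_\mu(z+is)-G_\mu(z)|\le Cs\delta^{-2}/(1+|z|^2)$, which gives (a). By \eqref{eq:model}, $\wt\mu$ is within $Cs^2$ in total variation of the classical convolution of $\mu$ with the Cauchy law of width $s$. That convolution changes $\int f\ud\mu$ by at most $C\sqrt s$, which gives (b).
\end{proof}

\subsection{Choosing the branches}

Let $\wt G_1,\dots,\wt G_k$ be such models, with degrees adding up to $\wt n$, and let $t_j\ge1$. Put $\wt F_j=1/\wt G_j$ and $\wt h_j(z)=\wt F_j(z)-z$. Let $\Sigma$ consist of $0$ and the finite critical values of the rational functions $\wt F_j$, so that $|\Sigma|\le2\wt n$.

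On a disc $D(c,r)$ that misses $\Sigma$, each $\wt F_j$ has $\deg\wt F_j$ inverse branches. They are holomorphic and univalent. A \emph{sheet} is a choice $(\omega_1,\dots,\omega_k)$ of one branch for each $j$. To it we attach the function
\begin{equation}\label{eq:z}
z(w)=w-\sum_jt_j\big(w-\omega_j(w)\big).
\end{equation}
The sheet is \emph{physical at $w$} if $z(w)$ and all the $\omega_j(w)$ lie in $\C^+$.

\begin{algorithm}[Prune sheets]\label{alg:prune}
Given a disc $D(c,r)$ that misses $\Sigma$, with $\Im c\ge0$, compute a list of sheets as follows.
\begin{enumerate}
\item For each $j$, sort the branches by decreasing \emph{score} $\Im\omega(w_0)/\Im w_0$, where $w_0=c+i\kappa r$. Call $j$ \emph{split} if its second branch has score greater than $2/5$.
\item List the sheets that use the first branch for all but at most one $j$.
\item If exactly two indices are split, add the sheet that uses the second branch at these two and the first branch elsewhere.
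\item Delete any sheet that contains a branch with $r|\omega'(c)|>C_0(r+\Im c)$.
\end{enumerate}
\end{algorithm}

\begin{propo}\label{prop:prune}
The list has at most $\wt n+1$ members. It contains every sheet that is physical at some point of $D(c,\kappa^2r)$.
\end{propo}

\begin{proof}
The list has at most $2+\sum_j(\deg\wt F_j-1)\le\wt n+1$ members.

Since $\Im\wt F_j(\omega)\ge\Im\omega$ on $\C^+$, every branch satisfies the hypothesis of Lemma~\ref{lem:ref}. Let a sheet be physical at $w\in D(c,\kappa^2r)$. By that lemma it is not deleted in step 4. Put $a_j=1-\Im\omega_j(w)/\Im w\ge0$. From $\Im z(w)>0$ and Lemma~\ref{lem:ref},
$$\sum_ja_j\le\sum_jt_ja_j<1,\qquad a_j\ge\tfrac{19}{20}-(\text{score of }\omega_j).$$
By Lemma~\ref{lem:lind}, the positive scores of the branches of one $\wt F_j$ add up to at most $1$. A branch other than the first therefore has score at most $1/2$, and gives $a_j\ge9/20$. So the sheet uses at most two such branches.

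Suppose that it uses two. Each has $a_j<11/20$, hence score greater than $2/5$. A third branch has score at most $1/3$, so both are second branches, and both indices are split. Every branch of a split index has score less than $3/5$, and gives $a_j>7/20$. So there is no third split index, and the sheet is the one added in step 3.
\end{proof}

\section{Recovering a measure from an algebraic approximation}\label{sec:rec}

Throughout this section $0<\eta\le1/2$, $1\le T\le1/\eta$ and $L=\log(1/\eta)$. It is enough to approximate the Cauchy transform on a line just above the real axis.

\begin{lem}\label{lem:rec}
Let $\mu$ be supported in $[-T,T]$. Let $f$ be a real piecewise polynomial on $[-2T,2T]$ with $m$ coefficients, such that $|f(x)-\Im G_\mu(x+i\eta)|\le5\eta$. Then $\cN(\mu,CT^2\sqrt\eta)\le2m$.
\end{lem}

\begin{proof}
Take $\Phi(x)=-\pi^{-1}\int_{-2T}^xf$ on $[-2T,2T]$. The function $-\pi^{-1}\Im G_\mu(x+i\eta)$ is the density of $X+\eta Y$, where $X$ has law $\mu$ and $Y$ is an independent standard Cauchy variable. So $\Phi$ is uniformly within $CT\eta$ of the distribution function of $X+\eta Y$ on this interval. The latter differs from that of $X$, in $L^1[-2T,2T]$, by at most $\mathbb E\min(\eta|Y|,4T)\le C\sqrt{T\eta}$.
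\end{proof}

\begin{remark}
Near a point where $\mu$ has a density that is H\"older continuous with exponent $\theta<1$, the function $\Phi'$ approximates the density uniformly with error $O(\eta^\theta)$. So the representations built below are also accurate pointwise there.
\end{remark}

The next lemma replaces advance knowledge of the singularities. It needs only their number.

\begin{lem}\label{lem:alg}
Let $g$ have Lipschitz constant $\eta^{-2}$ on $[-2T,2T]$. Let $U$ be a union of at most $m$ disjoint open subintervals, and let $S\subset\C$ have at most $m$ points. Let $y$ be a function on $U$ with $|y|\le2/\eta$ and $|y-g|\le\eta$. Suppose that the germ of $y$ at each $x_0\in U$ extends holomorphically to every disc about $x_0$ that misses $S$, and that the extension omits two values $c_1\in[4/\eta,6/\eta]$ and $c_2\in[8/\eta,10/\eta]$.

Then $g$ is within $2\eta$ on $U$ of a piecewise polynomial with $O(mL)$ pieces of degree $O(L)$.
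\end{lem}

\begin{proof}
Bisect $[-2T,2T]$ until each interval $I$ has either $|I|\le\eta^3$ or $\operatorname{dist}(I,S)\ge3|I|$. There are $O(L)$ levels, and at each level each point of $S$ causes $O(1)$ bisections. Intersecting with the intervals of $U$, we get $O(mL)$ pieces. Choose a point $x_0$ in each.

If $|I|\le\eta^3$, use the constant $y(x_0)$. Otherwise $(y-c_1)/(c_2-c_1)$ is holomorphic on $D(x_0,3|I|)$, omits $0$ and $1$, and has modulus at most $4$ at the centre. Schottky's theorem gives $|y|\le C/\eta$ on $D(x_0,2|I|)$. The Taylor polynomial of degree $O(L)$ at $x_0$ is then within $\eta$ of $y$ on the piece.
\end{proof}

\section{Free additive convolution}\label{sec:add}

We allow real convolution powers $\mu^{\bxp t}$, $t\ge1$, defined by $R_{\mu^{\bxp t}}=tR_\mu$. Up to dilation, these are the free compressions of $\mu$ \cite{NS}. Let
$$\mu=\mu_1^{\bxp t_1}\bxp\cdots\bxp\mu_k^{\bxp t_k},\qquad T=t_1+\dots+t_k,$$
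with each $\mu_j$ supported in $[-1,1]$. Then $\mu$ is supported in $[-T,T]$. For $0<\eps\le1/2$, put
$$\eta=(\eps/T)^{C_1},\qquad\delta=\eta^{20},\qquad L=\log(1/\eta),$$
where $C_1$ is a large absolute constant. Then $\eta$ is small, $T\le1/\eta$, and the error in Lemma~\ref{lem:rec} is at most $\eps$.

\begin{algorithm}[Free addition]\label{alg:add}
Given representations of the $\mu_j$ at accuracy $\delta^{13}$, compute a representation of $\mu$ as follows.
\begin{enumerate}
\item Form the models of Proposition~\ref{prop:rat} and the set $\Sigma$. Put $\delta_0=\eta^3/(2|\Sigma|)$ and $\delta_1=\kappa^2\delta_0\eta^4/4$.
\item Cover the set
$$K=\{w:\ \Im w\ge0,\ |w|\le\eta^{-3},\ \operatorname{dist}(w,\Sigma)\ge\delta_0\}$$
by discs $D(c,\kappa^2r/2)$, with $c\in K$ and $r=\operatorname{dist}(c,\Sigma)$.
\item Apply Algorithm~\ref{alg:prune} to each $D(c,r)$. For each listed sheet, compute Taylor polynomials of the $\omega_j$ with error at most $\delta_1/T$ on $D=D(c,\kappa^2r)$. Inserting them in \eqref{eq:z} gives a polynomial $p$ with $|p-z|\le\delta_1$ on $D$.
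\item For each nonconstant $p$, cut $[-2T,2T]$ at the points $x$ where $p(w)=x+i\eta$ has a multiple root or a root on $\partial D$. On each resulting open interval, keep one continuous root $w(x)\in D$ along which the sheet is physical, if there is one.
\item Approximate each retained function $1/w(x)$ by Lemma~\ref{lem:alg}. Where intervals overlap, use any one of the approximations. Fill each uncovered interval with a constant, taken from an adjacent endpoint.
\item Take the imaginary part and integrate, as in Lemma~\ref{lem:rec}.
\end{enumerate}
\end{algorithm}

\begin{Th}\label{thm:add}
There is an absolute constant $C$ with the following property. Let $\mu_1,\dots,\mu_k$ be any probability measures on $[-1,1]$, let $t_j\ge1$ and $T=\sum t_j$, and let $0<\eps\le1/2$. Then
$$\cN\big(\mu_1^{\bxp t_1}\bxp\cdots\bxp\mu_k^{\bxp t_k},\,\eps\big)\le Cn^2\log^8(T/\eps),\qquad n=\sum_{j=1}^k\cN\big(\mu_j,(\eps/T)^C\big).$$
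From representations of the inputs of total size $n$, Algorithm~\ref{alg:add} finds such a representation. The number of exact arithmetic operations, comparisons and extractions of polynomial roots that it uses, and the degrees of these polynomials, are polynomial in $n$ and $\log(T/\eps)$.
\end{Th}

\begin{proof}
We have $\wt n\le CnL^2$. The step function bound gives $\log n=O(L)$, so $\log(1/\delta_1)=O(L)$. Write $g(x)=G_\mu(x+i\eta)$, which has Lipschitz constant $\eta^{-2}$.

The proof has four steps. We show that the model problem is close to the true one, that every retained root is accurate, and that the retained roots miss nothing. Then we count the coefficients.

(Step 1) For $\Im\omega\ge\eta/2$ we have $|h_{\mu_j}(\omega)|\le C/\eta$, and so $|F_{\mu_j}(\omega)|^2\le C\eta^{-2}(1+|\omega|^2)$. Proposition~\ref{prop:rat}(a) then gives $|\wt h_j(\omega)-h_{\mu_j}(\omega)|\le C\delta\eta^{-2}$.

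Let $\wt\omega_j(\zeta)$ be the solution of \eqref{eq:sub} with $Z=\zeta\in\C^+$ and with $\wt h_j$ in place of $h_j$. By Proposition~\ref{prop:rat}(c) and the comment after Lemma~\ref{lem:stab}, it exists, is unique and is holomorphic. Put
$$\wt F(\zeta)=\zeta+\sum_lt_l\wt h_l(\wt\omega_l(\zeta)),\qquad\text{so that}\quad\wt F_j(\wt\omega_j(\zeta))=\wt F(\zeta)\ \text{ for all }j.$$
For $\Im\zeta\ge\eta/2$, the $\wt\omega_j$ solve the true equations with error at most $CT\delta\eta^{-2}$. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:close}
|1/\wt F(\zeta)-G_\mu(\zeta)|\le\eta^2\qquad(\Im\zeta\ge\eta/2).
\end{equation}
In the same region $|\wt F(\zeta)-\zeta|\le CT/\eta$. Hence
\begin{equation}\label{eq:range}
\eta\le|\wt F(x+i\eta)|\le\eta^{-3}\quad(|x|\le2T),\qquad|\wt F'(\zeta)|\le\eta^{-4}\quad(\Im\zeta\ge3\eta/4).
\end{equation}

(Step 2) Suppose that a sheet is physical at $w$. Since $\wt h_j(\omega_j(w))=w-\omega_j(w)$, the numbers $\omega_j(w)$ solve the model equations with $\zeta=z(w)$. By uniqueness,
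\begin{equation}\label{eq:phys}
w=\wt F(z(w)),\qquad\Im\omega_j(w)\ge\Im z(w).
\end{equation}
On an interval of step 4, the roots of $p(w)=x+i\eta$ in $D$ are analytic functions $w(x)$, and $\Im z(w(x))\ge\eta/2$. Consider the set of $x$ at which the sheet is physical at $w(x)$. It is open. It is also closed, because on it $\Im\omega_j\ge\eta/2$ by \eqref{eq:phys}. So being physical can be tested at one point. For the same reason it can be tested with the Taylor polynomials of the $\omega_j$, by comparing their imaginary parts with $\eta/4$.

Along a retained root, \eqref{eq:close} and \eqref{eq:phys} give
$$|1/w(x)|\le2/\eta,\qquad|1/w(x)-g(x)|\le\eta^2+4\delta_1\eta^{-2}\le\eta .$$
Lemma~\ref{lem:alg} applies to $y=1/w$, with $c_1=4/\eta$, $c_2=8/\eta$ and
$$S=\{p(w)-i\eta:\ p'(w)=0\ \text{ or }\ w\in\{0,\eta/4,\eta/8\}\}.$$

(Step 3) Let $|x|\le2T$, and suppose that $\wt F(x+i\eta)$ lies in one of the discs $D(c,\kappa^2r/2)$. By \eqref{eq:range}, $\wt F$ maps the closed disc $\Delta$ of radius $2\delta_1$ about $x+i\eta$ into $D$. On $\Delta$ we therefore have $\wt\omega_j=\omega_j\circ\wt F$ for one sheet $(\omega_j)$, and $z(\wt F(\zeta))=\zeta$. This sheet is physical on $\wt F(\Delta)$, so it is listed, by Proposition~\ref{prop:prune}.

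Its polynomial satisfies $|p(\wt F(\zeta))-\zeta|\le\delta_1$ on $\Delta$. Thus $p$ is not constant, and Rouch\'e's theorem gives $\zeta\in\Delta$ with $p(\wt F(\zeta))=x+i\eta$. So there is a physical root in $D$ above $x$. The hypothesis on $x$ is an open condition, and there are finitely many cut points. Hence $x$ lies in the closure of an interval that carries a retained root.

It follows from \eqref{eq:range} that, on an uncovered interval, the curve $\wt F(x+i\eta)$ stays within $\delta_0$ of $\Sigma$. Being connected, it has diameter at most $2|\Sigma|\delta_0=\eta^3$. By \eqref{eq:close} and \eqref{eq:range}, $g$ varies by at most $2\eta$ on that interval. Since $|g(2T)-g(-2T)|\ge c/T>2\eta$, the interval is not all of $[-2T,2T]$, so it has a covered neighbour. The output of step 5 is therefore within $4\eta$ of $g$, and Lemma~\ref{lem:rec} applies.

(Step 4) For each point of $\Sigma$ and each of $O(L)$ dyadic distances from it, $O(1)$ discs suffice in step 2. So there are $O(\wt nL)$ discs, each with at most $\wt n+1$ listed sheets.

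A branch in a listed sheet is univalent on $D(c,r)$ and has $r|\omega'(c)|\le C\eta^{-3}$. By Koebe's growth theorem, $|\omega-\omega(c)|\le C\eta^{-3}$ on $D(c,r/2)$. So degree $O(L)$ suffices in step 3. On $\partial D$, the function $\Im p-\eta$ is a nonzero trigonometric polynomial of degree $O(L)$. Hence step 4 makes $O(L)$ cuts, and also $|S|=O(L)$. Lemma~\ref{lem:alg} gives $O(L^2)$ pieces for each sheet.

The endpoints of all these pieces cut $[-2T,2T]$ into $O(\wt n^2L^3)$ intervals, each of which carries a polynomial of degree $O(L)$. The number of coefficients is $O(\wt n^2L^4)=O(n^2L^8)$.

The quadrature nodes, critical values, values of branches and cut points are all obtained from roots of polynomials of degree $O(nL^2)$. The Taylor coefficients are obtained by reversion of power series. This gives the operation count.
\end{proof}

\subsection{Examples}\label{sec:addex}

Take $k$ affine images, supported in $[-1,1]$, of a fixed Jacobi measure with analytic weight. Each has size $O(\log^2(1/\eps))$ at accuracy $\eps$. Their free convolution therefore has size $O(k^2\log^{12}(k/\eps))$, uniformly in the positions and widths.

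Next take $\mu_j=\frac12(\delta_0+\delta_{2\cdot3^{-j}})$ for $1\le j\le k$, and $\eps=c\,18^{-k}$. The classical convolution has $2^k$ atoms of mass $2^{-k}$, more than $3^{-k}$ apart. By Lemma~\ref{lem:low}, its size is at least $2^{k-1}-2$. By Theorem~\ref{thm:add}, the free convolution of the same measures has size $O(k^{10})$ at the same accuracy.

Finally, the exponent $2$ cannot be lowered. The example is built on the outlier equation for perturbations of small rank \cite{BGN}. Upper bounds of the same order on the number of components of the support appear in \cite{MS}.

\begin{propo}\label{prop:sharp}
For each $m\ge2$ there are measures $\mu,\nu$ on $[0,1]$, each of size at most $m$ at every accuracy, such that
$$\cN(\mu\bxp\nu,\,cm^{-13})\ge m(m-1)/2-1 .$$
\end{propo}

\begin{proof}
Let $\theta=1/\lceil Cm^4\rceil$, with $C$ large. Let $a$ and $b$ be free, with laws
$$\mu=\frac1m\sum_{j=1}^m\delta_{j/m},\qquad\nu=(1-\theta)\delta_0+\frac\theta m\sum_{l=1}^m\delta_{1/l}.$$
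Let $p$ be the support projection of $b$.

For $1\le j<m$ and $1\le l\le m$, there is a point $x_{jl}\in(\frac jm,\frac{j+1}m)$ with $G_\mu(x_{jl})=l+\frac12$. The atoms other than the nearest contribute at most $2m$ to $|G_\mu|$, so $x_{jl}$ is at least $1/(4m^2)$ from every atom. For $|x-x_{jl}|\le cm^{-4}$ we therefore have $\|(x-a)^{-1}\|\le8m^2$ and $|G_\mu(x)-l-\frac12|\le\frac18$. By Lemma~\ref{lem:comp}, $p(x-a)^{-1}p$ is within $\frac14$ of $(l+\frac12)p$. Hence $b^{-1}-p(x-a)^{-1}p$ is invertible on the range of $p$, and its positive spectral projection has trace $\theta(m-l)/m$.

Now take the two Schur complements in
$$\begin{pmatrix}x-a&p\\p&b^{-1}\end{pmatrix}.$$
Congruence preserves the trace of the positive spectral projection. We find that $x-a-b$ is invertible, and that
$$(\mu\bxp\nu)((-\infty,x])=\frac jm+\frac{\theta(m-l)}m-\theta=\frac{j-\theta l}m .$$
These $m(m-1)$ values differ pairwise by at least $\theta/m\ge cm^{-5}$. Apply Lemma~\ref{lem:low}.
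\end{proof}

\section{Polynomials, free multiplication and free compression}\label{sec:poly}

For a general operation there is no scalar formula like \eqref{eq:inv}. We use instead that the subordination equations have a fixed number of unknowns, while the sizes of the inputs affect only the degrees.

\begin{Th}\label{thm:poly}
For all $k,q,d$ there is a constant $C$ with the following property. Let $x_1,\dots,x_k$ be free, with arbitrary laws $\mu_j$ on $[-1,1]$. Let $P$ be a self-adjoint $q\times q$ matrix of noncommutative polynomials of degree at most $d$, with coefficients of modulus at most $1$. Then the law $\mu$ of $P(x_1,\dots,x_k)$ satisfies
$$\cN(\mu,\eps)\le C\Big(\log(2/\eps)\sum_j\cN(\mu_j,\eps^C)\Big)^C\qquad(0<\eps\le1/2).$$
\end{Th}

\begin{proof}
In this proof the constants depend on $k,q,d$. Let $\eta=\eps^{C_1}$ with $C_1$ large, and put $\eta_1=\eta^4$ and $\delta=\eta_1^{12}$.

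(Step 1) We use the self-adjoint linearization of \cite[\S3]{BMS}, with scalars replaced by $q\times q$ blocks. It gives Hermitian $N\times N$ matrices $A_j$ such that
$$A_0+\sum_jA_jx_j=\begin{pmatrix}0&u\\u^*&Q\end{pmatrix},\qquad P=-uQ^{-1}u^*,$$
where $N$, $\|A_j\|$ and $\|Q^{-1}\|$ are at most $C$. Apply Section~\ref{sec:reg} to $y_j=A_jx_j$, with a constant $T$ that also exceeds $\|P\|$. For $|x|\le2T$, put
$$Z(x)=\operatorname{diag}\big((x+i\eta)I_q,\ i\eta_1I_{N-q}\big)-A_0.$$
Let $\varphi$ denote the normalized trace of the upper left $q\times q$ block. By the Schur complement formula,
$$\varphi(G(Z(x)))=G_\mu(x+i\eta)+O(\eta_1\eta^{-2}).$$
The solution of \eqref{eq:sub} lies in the set $\Omega=\{\Im\omega\ge\eta_1,\ \|\omega\|\le C/\eta_1\}$.

(Step 2) Take the models $\wt\mu_j$ of Proposition~\ref{prop:rat}, with degrees adding up to $\wt n$. Put
$$\Gamma_j(\omega)=\int(\omega-A_jt)^{-1}\ud\wt\mu_j(t).$$
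For $\omega\in\Omega$, the integrand and its derivative in $t$ are $O(\eta_1^{-2})$. So $\|\Gamma_j-G_j\|\le C\delta\eta_1^{-2}$ on $\Omega$, by Proposition~\ref{prop:rat}(b). Also $\|G_j(\omega)^{-1}\|\le C/\eta_1$ by \eqref{eq:h}. Hence $\Gamma_j(\omega)$ is invertible, and $H_j(\omega)=\Gamma_j(\omega)^{-1}-\omega$ is within $C\eta_1^8$ of $h_j(\omega)$.

Consider the tuples in $\Omega^k$ that satisfy \eqref{eq:sub} up to an error $\eta_1^7$, with $Z=Z(x)$ and with $H_j$ in place of $h_j$. The true solution is one of them. Let $y(x)$ be the supremum of $\Im\varphi(\Gamma_1(\omega_1))$ over these tuples. Each of them solves the true equations up to $2\eta_1^7$. By Lemma~\ref{lem:stab} and Step 1,
$$|y(x)-\Im G_\mu(x+i\eta)|\le\eta .$$

(Step 3) We bound the algebraic complexity of $y$. The function $t\mapsto(\omega-A_jt)^{-1}$ is rational and bounded on $\R$. So it can be written as
$$B_0+\sum_{l,r\le N}B_{lr}(\zeta_l-t)^{-r},$$
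with matrices $B_0,B_{lr}$ and non-real $\zeta_l$. For any such expansion,
$$\Gamma_j(\omega)=B_0+\sum_{l,r\le N}B_{lr}\frac{(-1)^{r-1}}{(r-1)!}\,G_{\wt\mu_j}^{(r-1)}(\zeta_l).$$
In each half-plane, $G_{\wt\mu_j}$ is rational of degree at most $\wt n$. The graph of $y$ is therefore defined by a first-order formula over $\R$ with $O(1)$ variables and $O(1)$ polynomials, of degree $O(\wt n)$.

By effective quantifier elimination \cite[Chapter~14]{BPR}, this formula is equivalent to one without quantifiers, in which the number and the degrees of the polynomials are at most $(2\wt n)^C$. The bound does not depend on the coefficients. By cylindrical decomposition of the plane \cite[Chapter~11]{BPR}, there are at most $(2\wt n)^C$ points outside which $y$ is continuous and satisfies $V(x,y(x))=0$. Here $V$ is a square-free polynomial of degree at most $(2\wt n)^C$, and of positive degree in $y$.

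Choose $c_1,c_2$ in the ranges of Lemma~\ref{lem:alg}, so that $V(\cdot,c_1)$ and $V(\cdot,c_2)$ are not identically zero. Let $S$ consist of their zeros, together with the zeros of the discriminant and the leading coefficient of $V$ in $y$. Then $|S|\le(2\wt n)^C$. On a disc that misses $S$, every branch of $V=0$ is holomorphic and omits $c_1$ and $c_2$. Lemmas~\ref{lem:alg} and~\ref{lem:rec} give $\cN(\mu,\eps)\le(2\wt n)^C\log^2(1/\eta)$. The bound on $\wt n$ in Proposition~\ref{prop:rat} completes the proof.
\end{proof}

We obtain classes of measures within which the operations can be iterated freely. No compactness of the supports is needed.

\begin{cor}\label{cor:closed}
A self-adjoint matrix polynomial in free variables with resolvable laws has a resolvable law. The resolvable measures are also closed under free additive convolution, free multiplicative convolution of measures on $[0,\infty)$, and free compression. The same statements hold for strongly resolvable measures.
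\end{cor}

\begin{proof}
Here the constants depend on $P$ and on the laws. By H\"older's inequality, $P(x)$ has finite moments. Let $x_j^R$ be $x_j$ clipped to $[-R,R]$, with $R\ge1$. Then $\|x_j-x_j^R\|_r\le\|x_j^2\|_r/R$ for every finite $r\ge1$, so $\|P(x)-P(x^R)\|_1\le C/R$. This norm bounds the $W_1$ distance between the two laws.

Take $R=2C/\eps$. Apply Theorem~\ref{thm:poly} to the variables $x_j^R/R$ and the polynomial $P(R\,\cdot)/(CR^d)$, at accuracy $\eps/(2CR^d)$. Clipping and contracting a measure increase its size by at most $2$. So the bound of Theorem~\ref{thm:poly} holds for the original variables, with a new $C$. This bound preserves both classes.

Free addition is the case $P=x_1+x_2$. Free multiplication gives the law of $x_1^{1/2}x_2x_1^{1/2}$, so we need $x_1^{1/2}$ to be in the same class as $x_1$. Let $\Phi$ represent $x_1$ at accuracy $\eps^2/2$. The function equal to $\Phi(t^2)$ for $t\ge\eps/2$, and to $0$ otherwise, represents $x_1^{1/2}$ at accuracy $\eps$, and its degrees are at most doubled.

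For compression by $\alpha\in(0,1]$, let $p$ be a projection of trace $\alpha$ that is free from $x_1$. The law of $px_1p$ is $(1-\alpha)\delta_0$ plus $\alpha$ times the compressed measure. Subtract the atom and divide by $\alpha$.
\end{proof}

\subsection{An example}

One might hope that Theorem~\ref{thm:add} extends to all operations, with a bound that is polynomial in the size of $P$ as well. It does not.

\begin{propo}\label{prop:curse}
For each $k\ge2$ there is a self-adjoint $2k\times2k$ matrix polynomial of degree at most $3$, with coefficients of modulus at most $1$, in $2k-1$ free variables with two-point laws on $[-1,1]$, whose law $\mu$ satisfies
$$\cN\big(\mu,\,2^{-Ck^2}\big)\ge2^{k-2}-1 .$$
\end{propo}

\begin{proof}
We arrange for successive Schur complements to iterate the map
$$f(w)=10-\frac w{w^2-1}.$$
There are compact intervals $J_0\subset(-1,0)$ and $J_1\subset(1,2)$, each of which $f$ maps onto $[-1,2]$. So for each $\sigma\in\{0,1\}^k$ there is an orbit $w_{i+1}=f(w_i)$ with $w_i\in J_{\sigma_i}$ for $1\le i\le k$.

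Let $\Lambda=C_2^k$, with $C_2$ a large integer. Put $\Lambda_1=1$, and $\Lambda_i=\Lambda$ for $i\ge2$. Take projections $p_1,\dots,p_k$ with traces $\theta_i=\Lambda^{-2i}$, and self-adjoint unitaries $e_2,\dots,e_k$ with trace zero, all free. Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Define the self-adjoint block tridiagonal matrix $H$ by $H_{11}=Ap_1$ and, for $i\ge2$,
$$H_{ii}=\Lambda(A-10)p_i,\qquad H_{i-1,i}=\Big(\frac{\Lambda\Lambda_{i-1}}{\theta_{i-1}}\Big)^{1/2}\begin{pmatrix}p_{i-1}p_i&p_{i-1}e_ip_i\\0&0\end{pmatrix}.$$
It vanishes outside the corner given by $p_i$ in the $i$th block, and we work in that corner.

Fix $\sigma$ with $\sigma_1=1$, and let $|x-w_1|\le1/\Lambda$. Eliminate the blocks of $x-H$ in order, and write the $i$th pivot as $\Lambda_i(w_i-A+E_i)$. We claim that
\begin{equation}\label{eq:pivot}
\|E_i\|\le C^i/\Lambda,
\end{equation}
with $C$ independent of $C_2$. This holds for $i=1$. Assume it for $i-1$. For large $C_2$, the matrix $w_{i-1}-A+E_{i-1}$ then has an inverse of norm $O(1)$, because $J_0$ and $J_1$ avoid $\pm1$. Let $Y$ be $\theta_{i-1}^{-1}$ times the upper left entry of this inverse. Then
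$$\|Y\|\le\frac C{\theta_{i-1}},\qquad\|Y\|_2\le\frac C{\sqrt{\theta_{i-1}}},\qquad\tau(Y)=\frac{w_{i-1}}{w_{i-1}^2-1}+O(\|E_{i-1}\|).$$
The next pivot, divided by $\Lambda$, is
$$\frac x\Lambda+10-A-\begin{pmatrix}p_iYp_i&p_iYe_ip_i\\p_ie_iYp_i&p_ie_iYe_ip_i\end{pmatrix}.$$
By freeness, $\tau(Ye_i)=0$. Lemma~\ref{lem:comp} therefore shows that the last matrix is $\tau(Y)+O(1/\Lambda)$. So $\|E_i\|=O(\|E_{i-1}\|+1/\Lambda)$, which proves \eqref{eq:pivot}.

The matrix $w_i-A$ has $1+\sigma_i$ positive eigenvalues. Hence $x-H$ is invertible, and the distribution function of $H$ at $x$ is a constant independent of $\sigma$, plus $(2k)^{-1}\sum_i\sigma_i\theta_i$. This gives $2^{k-1}$ intervals of length $2/\Lambda$ on which the distribution function is constant. The values differ pairwise by at least $\theta_k/(2k)$. The norm and the coefficients of $H$ are at most $2^{Ck^2}$. Divide $H$ by its largest coefficient and apply Lemma~\ref{lem:low}.
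\end{proof}

\section{Extensions}

The following questions remain open.
\begin{itemize}
\item Products of many factors. Theorem~\ref{thm:poly} treats a fixed number of free multiplications. We do not know whether Theorem~\ref{thm:add} has an analogue for $k$-fold multiplicative or rectangular convolution.
\item Exponents. We have not optimized the power of the logarithm in Theorem~\ref{thm:add}. The best power of the input size in Theorem~\ref{thm:poly} is not known for a general $P$.
\item Implementation. Algorithm~\ref{alg:add} has been analysed in exact arithmetic, with generous tolerances. We have not implemented it, and we make no claim about its behaviour in floating point.
\end{itemize}

\appendix

\section{Two tools for the lower bounds}

\begin{lem}\label{lem:low}
Suppose that the distribution function of $\mu$ is constant on each of $M$ subintervals of $[-T,T]$ of length $\ell$, and that the $M$ values differ pairwise by at least $v$. If $\eps\le cv\ell^2/T$, then $\cN(\mu,\eps)\ge\lfloor M/2\rfloor-1$.
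\end{lem}

\begin{proof}
Let $\Phi$ have $n$ coefficients and error at most $\eps$. In the first and last third of each interval, choose a point where the pointwise error is at most $3\eps/\ell$. Two consecutive intervals give four points and three chords of $\Phi$. The outer chords have slope at most $18\eps/\ell^2$ in modulus. The middle chord has slope at least $(v-6\eps/\ell)/(2T)$, which is larger.

So $\Phi$ is neither convex nor concave between the outer points, and it has a break point or an inflection point there. We can form $\lfloor M/2\rfloor$ disjoint pairs of consecutive intervals, while $\Phi$ has at most $n+1$ such points in all.
\end{proof}

\begin{lem}\label{lem:comp}
Let $p$ be a projection of trace $\theta=1/m$, with $m$ an integer, that is free from $\{y,y^*\}$. Then
$$\|pyp-\tau(y)p\|\le4\sqrt\theta\,\|y\|_2+4\theta\,\|y\| .$$
\end{lem}

\begin{proof}
Suppose first that $y$ is self-adjoint. In the corner of $p$, the element $pyp$ is distributed as the average of $m$ free copies of $y$ \cite{NS}. Voiculescu's inequality \cite{V} for free centred self-adjoint variables,
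$$\Big\|\sum a_i\Big\|\le\max_i\|a_i\|+2\Big(\sum\|a_i\|_2^2\Big)^{1/2},$$
gives the bound with $2$ in place of $4$. In general, apply this to the real and imaginary parts of $y$.
\end{proof}

\end{document}
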